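\documentclass[11pt]{amsart}

\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\FF}{\mathbb F}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Weak Phase Retrieval by Sign Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Vectors with entries $\pm1$ can never do phase retrieval in $\RR^m$, $m\ge 2$, but they can do weak phase retrieval. We ask how many of them are needed, and we prove three results:
(1) The least number lies between $2m-2$ and $2m+O((m\log m)^{1/3})$;
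(2) With probability tending to one, a sequence of uniformly random sign vectors begins to do weak phase retrieval at exactly the step when every two coordinates have agreed at least $m-1$ times and disagreed at least $m-1$ times. This takes $2m+(1+o(1))\sqrt{8m\log m}$ vectors, and we find the limiting distribution;
(3) In both cases the frames obtained determine, up to sign, every signal with at least three nonzero coordinates.
\end{abstract}

\maketitle

\section{Introduction}

In optics and crystallography a detector records the magnitudes of linear measurements of a signal and loses their phases. Balan, Casazza and Edidin~\cite{BCE} put the resulting recovery problem into the language of frames, and showed that the least number of vectors doing \textit{phase retrieval} in $\RR^m$ is $2m-1$. \textit{Weak phase retrieval}, introduced in~\cite{BCNT}, asks only that two signals with the same measurements have the same signs, up to a global sign, on the coordinates where neither vanishes. Botelho-Andrade, Casazza, Ghoreishi, Jose and Tremain~\cite{BCGJT} proved that it takes at least $2m-2$ vectors. The pairs of signals which such a frame can confuse were described in~\cite{ACRHD,CA}.

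The frames offered in~\cite{BCGJT} as examples of weak phase retrieval all have entries $\pm1$. For such \textit{sign vectors} the weak notion is the natural one. No family of them does phase retrieval, because they give the same measurements on $ae_1+be_2$ and $be_1+ae_2$. Weak phase retrieval tolerates this ambiguity. This leads to the question of the present paper: \textit{how many sign vectors does it take to do weak phase retrieval in $\RR^m$?} The usual method of choosing a full spark frame is not available, since among any $2m-1$ sign vectors there are $m$ which lie in one of the hyperplanes $(e_1\pm e_2)^\perp$.

The closest earlier work that we know is that of Krahmer and Liu~\cite{KL}. Building on Eldar and Mendelson~\cite{EM}, whose hypotheses exclude sign vectors, they showed that $Cm$ random sign vectors stably recover all signals for which $\|x\|_\infty/\|x\|_2$ is below a fixed constant. The constant $C$ is not specified, and their theorem does not give weak phase retrieval, which concerns all signals. Related questions on the linear independence of vectors with small integer entries are studied in~\cite{FSSZ,KS}.

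We show that the least number $s(m)$ of sign vectors doing weak phase retrieval satisfies
\[ 2m-2\le s(m)\le 2m+C(m\log m)^{1/3}. \]
So the lower bound of~\cite{BCGJT} is asymptotically attained with entries $\pm1$. For independent uniformly random sign vectors we identify the exact step $N$ at which weak phase retrieval begins, and prove that for each real $\omega$,
\[ \PP\Big(N\le 2m+\sqrt{2m(4\log m-\log\log m+\omega)}\Big)\longrightarrow \exp\Big(-\frac{e^{-\omega/2}}{\sqrt{8\pi}}\Big). \]
Thus uniformly random frames overshoot $2m$ by much more than is necessary. Our smaller frames come from a Paley matrix with a sparse random set of entries reversed. Both kinds of frames confuse only those pairs of signals which all $2^m$ sign vectors confuse. We do not determine $s(m)$ exactly for large $m$, and unlike~\cite{KL} we make no claim about stability.

The main difficulty is that about $4^m$ subfamilies have to be controlled, while an $m\times m$ random sign matrix is singular with probability $(1/2+o(1))^m$~\cite{Ti}. We separate the hyperplanes with sparse normal vectors from the others. For the others we adapt the replacement method of Kahn, Koml\'os and Szemer\'edi~\cite{KKS} to matrices with very little randomness.

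Section~\ref{s:prelim} collects the definitions and the known results that we use. Section~\ref{s:sign} gives a necessary condition and a sufficient condition for sign vectors to do weak phase retrieval. In Section~\ref{s:hyper} we bound the number of random sign vectors in a hyperplane. This is applied to uniformly random frames in Section~\ref{s:random} and to $s(m)$ in Section~\ref{s:min}. Section~\ref{s:examples} contains examples, including a correction to one from~\cite{BCGJT}.

\section{Preliminaries}\label{s:prelim}

We assume $m\ge2$, and write $[m]=\{1,\ldots,m\}$. The standard basis of $\RR^m$ is $\{e_j\}_{j=1}^m$, the coordinates of $x$ are $x(j)$, and $\supp x=\{j:x(j)\ne0\}$. Logarithms are natural, and asymptotic notation refers to $m\to\infty$. Given a family $\Phi=\{\phi_i\}_{i=1}^n$ in $\RR^m$, we say that $x$ and $y$ have the {\bf same measurements} if $|\langle x,\phi_i\rangle|=|\langle y,\phi_i\rangle|$ for all $i\in[n]$.

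\begin{definition}[\cite{BCE,BCNT}]
The family $\Phi$ does {\bf phase retrieval} if any $x,y$ with the same measurements satisfy $x=\pm y$. It does {\bf weak phase retrieval} if for any $x,y$ with the same measurements there is a $\theta=\pm1$ such that $\sgn x(j)=\theta\sgn y(j)$ for all $j\in\supp x\cap\supp y$.
\end{definition}

A {\bf sign vector} is an element of $\{-1,1\}^m$. We need two classical facts about random signs.

\begin{theorem}[\cite{Er}]\label{T:Erdos}
If $\phi$ is a uniformly random sign vector and $|\supp u|=k\ge1$, then $\PP(\phi\perp u)\le 2^{-k}\binom{k}{\lfloor k/2\rfloor}$. This bound is at most $3/8$ for $k\ge3$.
\end{theorem}

\begin{theorem}[\cite{KKS}]\label{T:KKS}
A uniformly random $m\times m$ sign matrix is singular with probability at most $(0.999+o(1))^m$.
\end{theorem}

We use the inequalities of Hoeffding and Bernstein freely, along with the following form of Poisson approximation.

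\begin{theorem}[\cite{AGG}]\label{T:AGG}
Let $\{E_\alpha\}$ be a finite family of events with probabilities $p_\alpha$. For each $\alpha$, let $B_\alpha$ be a set of indices containing $\alpha$ such that $E_\alpha$ is independent of the family $\{E_\beta\}_{\beta\notin B_\alpha}$. Then the probability that no $E_\alpha$ occurs differs from $\exp(-\sum_\alpha p_\alpha)$ by at most
\[ \sum_\alpha\sum_{\beta\in B_\alpha}p_\alpha p_\beta+\sum_\alpha\sum_{\beta\in B_\alpha\setminus\{\alpha\}}\PP(E_\alpha\cap E_\beta). \]
\end{theorem}

The remaining tools concern sumsets, character sums and primes.

\begin{theorem}[\cite{Ma}]\label{T:sumset}
Nonempty closed sets $A,B\subset\RR/\ZZ$ satisfy $|A+B|\ge\min\{1,|A|+|B|\}$, where $|\cdot|$ is Lebesgue measure.
\end{theorem}

\begin{theorem}[Weil, see {\cite[Theorem 5.41]{LN}}]\label{T:Weil}
Let $\chi$ be the Legendre symbol modulo an odd prime $p$. For every nonempty $J\subset\FF_p$,
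\[ \Big|\sum_{i\in\FF_p}\prod_{j\in J}\chi(i-j)\Big|\le(|J|-1)\sqrt p. \]
\end{theorem}

\begin{theorem}[\cite{BHP}]\label{T:primes}
For all large $t$ there is a prime in $[t-t^{0.525},t]$.
\end{theorem}

\section{Weak Phase Retrieval by Sign Vectors}\label{s:sign}

In this section $\Phi=\{\phi_i\}_{i=1}^n$ is a family of sign vectors. We first name the directions which are orthogonal to half of all sign vectors.

\begin{definition}
A {\bf root} is one of the $m(m-1)$ vectors $r=e_j\pm e_l$ with $j<l$. Its {\bf partner} is $r'=e_j\mp e_l$. A nonzero vector is {\bf ordinary} if it is not a multiple of a root. For $u\in\RR^m$ we put
\[ z(u)=|\{i\in[n]:\phi_i\perp u\}|. \]
\end{definition}

Every subspace of dimension at least two contains an ordinary vector. An ordinary vector with at most two nonzero coordinates is orthogonal to no sign vector. So by Theorem~\ref{T:Erdos}, a uniformly random sign vector $\phi$ satisfies
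\begin{equation}\label{E:38}
\PP(\phi\perp u)\le 3/8\quad\mbox{for every ordinary }u.
\end{equation}
On the other hand, each sign vector is orthogonal to exactly one of $r$ and $r'$, and
\begin{equation}\label{E:gram}
z(e_j\pm e_l)=\frac{n\mp g_{jl}}2,\quad\mbox{where } g_{jl}=\sum_{i=1}^n\phi_i(j)\phi_i(l).
\end{equation}

The roots give a necessary condition for weak phase retrieval.

\begin{proposition}\label{P:necessary}
If $\Phi$ does weak phase retrieval, then for each root $r$ the members of $\Phi$ in $r^\perp$ span $r^\perp$. In particular $z(r)\ge m-1$ for each root $r$, and $n\ge2m-2$.
\end{proposition}

\begin{proof}
Let $r=e_j\pm e_l$, and suppose these members do not span $r^\perp$. Then some $v\notin\RR r$ is orthogonal to all of them. After adding a multiple of $r$ we may assume $v(l)=0$. Every $\phi_i$ is orthogonal to $v$ or to $r'$, so
\begin{equation}\label{E:pair}
x=v+\epsilon r'\quad\mbox{and}\quad y=v-\epsilon r'
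\end{equation}
have the same measurements. For small $\epsilon>0$ they have equal nonzero signs on $\supp v\ne\emptyset$, and opposite nonzero signs at $l$. So weak phase retrieval fails. The last assertion follows from $n=z(r)+z(r')$.
\end{proof}

For any sign vector $\phi$ and $j\ne l$, the number
\[ \langle ae_j+be_l,\phi\rangle^2=a^2+b^2+2ab\,\phi(j)\phi(l) \]
is symmetric in $a$ and $b$. Hence the following is the strongest uniqueness property that sign vectors can have.

\begin{definition}
The family $\Phi$ is {\bf faithful} if any $x,y$ with the same measurements and $x\ne\pm y$ have the form
\[ x=ae_j+be_l,\qquad y=\pm(be_j+ae_l) \]
for some $j\ne l$ and $a,b\in\RR$.
\end{definition}

Such a pair satisfies $x(j)x(l)=y(j)y(l)$, so a faithful family does weak phase retrieval. It also determines, up to sign, every vector with at least three nonzero coordinates. The argument behind the complement property of~\cite{BCE} gives a test for faithfulness.

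\begin{proposition}\label{P:sufficient}
The family $\Phi$ is faithful provided that
\begin{enumerate}
\item for each root $r$, the members of $\Phi$ in $r^\perp$ span $r^\perp$, and
\item $z(u)<n/2$ for every ordinary $u$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $x\ne\pm y$ have the same measurements. Each $\phi_i$ is orthogonal to $x+y$ or to $x-y$. Replacing $y$ by $-y$ if necessary, we may assume $z(x+y)\ge n/2$. By (2), $x+y$ is a nonzero multiple of a root $r$. The members of $\Phi$ in $(r')^\perp$ are not orthogonal to $r$, so they are orthogonal to $x-y$. By (1), $x-y$ is a multiple of $r'$. Thus one of $x\pm y$ is a multiple of $e_j+e_l$ and the other is a multiple of $e_j-e_l$, which gives the required form.
\end{proof}

\section{Sign Vectors in a Hyperplane}\label{s:hyper}

To verify condition (2) for random families, we show that it is essentially enough to consider sparse vectors $u$. The method is that of Kahn, Koml\'os and Szemer\'edi~\cite{KKS}, in the form given by Tao and Vu~\cite{TV}; see~\cite{BVW} for entries which are not identically distributed. For uniform signs, the gain from a bounded number of surplus vectors also goes back to~\cite{KKS}. We give full proofs, because our entries will be nearly deterministic and we need the dependence on the amount of randomness. Fix the constants
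\[ L=2^{26},\qquad C_0=4L^2\log(2L). \]

We begin with a comparison of two integrals, using an idea of Hal\'asz~\cite{Ha}.

\begin{lemma}\label{L:Halasz}
Let $q>0$, let $u\in\ZZ^m$ have $k\ge C_0/q$ nonzero coordinates, and put $f(\theta)=\sum_{j=1}^m\sin^2(\pi\theta u(j))$. Then
\[ \int_0^1e^{-qf(\theta)}\,d\theta\le\frac2L\int_0^1e^{-qf(\theta)/L^2}\,d\theta. \]
\end{lemma}

\begin{proof}
Call the two integrals $\rho$ and $\sigma$, and let $T(t)=\{\theta\in\RR/\ZZ:f(\theta)\le t\}$ for $t\ge0$. By Fubini's theorem,
\[ \rho=\int_0^\infty qe^{-qt}|T(t)|\,dt,\qquad \sigma=\int_0^\infty qe^{-qt}|T(L^2t)|\,dt. \]
The function $\sqrt f$ is subadditive, so the sum of $L$ copies of $T(t)$ lies in $T(L^2t)$. The mean of $f$ is $k/2$, so $|T(L^2t)|<1$ when $t<t_0:=k/(2L^2)$. Theorem~\ref{T:sumset} now gives $L|T(t)|\le|T(L^2t)|$ for $t<t_0$. For every $t$ we also have $|T(t)|\le e^{qt/L^2}\sigma\le e^{qt/2}\sigma$, by Markov's inequality. Splitting the integral for $\rho$ at $t_0$, we obtain
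\[ \rho\le\frac\sigma L+2e^{-qt_0/2}\sigma\le\frac{2\sigma}L, \]
since $qt_0/2\ge\log(2L)$.
\end{proof}

The next theorem is the reduction to sparse vectors.

\begin{theorem}\label{T:reduction}
Let $n\le3m$, $0<q\le1/2$ and $K=\lceil C_0/q\rceil$. Let $\phi_1,\ldots,\phi_n$ be random sign vectors whose $nm$ entries are independent, each taking each sign with probability at least $q$. With probability at least $1-2^{1-m}$ the following implication holds: if $z(u)<m+K$ for every ordinary $u$ with $|\supp u|<K$, then $z(u)<m+K$ for every ordinary $u$.
\end{theorem}

\begin{proof}
Put $\phi_{n+j}=e_j$ for $j\in[m]$; these vectors are not counted by $z$. Let $\mathcal H$ be the finite set of hyperplanes which are spanned by vectors from $\{-1,0,1\}^m$ and whose normal has at least $K$ nonzero coordinates. For $H\in\mathcal H$, let $A_H$ be the event that $H$ is spanned by some of $\phi_1,\ldots,\phi_{n+m}$, and that $\phi_i\in H$ for at least $m+K$ indices $i\in[n]$. The first three steps show that $\sum_H\PP(A_H)\le2^{1-m}$.

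\vskip8pt
\noindent{\bf Step 1:} {\it A comparison vector.}
For each $H\in\mathcal H$ fix an integer normal $u$, and let $\rho(H)=\int_0^1e^{-qf}$, with $f$ as in Lemma~\ref{L:Halasz}. If $q\le a\le1-q$, then
\[ |1-a+ae^{2\pi\mathrm it}|=\big(1-4a(1-a)\sin^2\pi t\big)^{1/2}\le e^{-q\sin^2\pi t}. \]
The event $\phi_i\in H$ prescribes the value of the integer $\sum_j\frac12(1+\phi_i(j))u(j)$. So Fourier inversion gives
\begin{equation}\label{E:rho}
\PP(\phi_i\in H)\le\rho(H),\qquad i\in[n].
\end{equation}
Let $\mu=q/(2L^2)$. Let $Y\in\RR^m$ have independent coordinates, equal to $1$ and to $-1$ with probability $\mu/4$ each, and to $0$ otherwise. By Lemma~\ref{L:Halasz},
\begin{equation}\label{E:lazy}
\PP(Y\in H)=\int_0^1\prod_{j=1}^m\big(1-\mu\sin^2(\pi\theta u(j))\big)\,d\theta\ge\int_0^1e^{-2\mu f}\ge\frac L2\rho(H).
\end{equation}
On any subspace $W$, some $\dim W$ coordinates determine the others. Hence, as in~\cite{Od},
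\begin{equation}\label{E:Odlyzko}
\PP(Y\in W)\le(1-\mu/2)^{m-\dim W}\le\delta:=e^{-\mu m/4}\quad\mbox{if }\dim W\le m/2.
\end{equation}
Below we sum over pairs of disjoint sets $I\subset[n+m]$ and $J\subset[n]$ of prescribed sizes. There are at most $2^{7m}$ such pairs.

\vskip8pt
\noindent{\bf Step 2:} {\it Hyperplanes with $\rho(H)\le\delta$.}
If $A_H$ occurs, there are disjoint $I,J$ such that $\{\phi_i\}_{i\in I}$ is a basis of $H$, $|J|=K$, and $\phi_i\in H$ for $i\in J$. By independence and~\eqref{E:rho},
\[ \PP(A_H)\le\sum_{I,J}\PP\big(\{\phi_i\}_{i\in I}\mbox{ spans }H\big)\,\delta^K. \]
For fixed $I$, the events on the right are disjoint as $H$ varies. Since $\mu K\ge2\log(2L)=54\log2$, the sum of $\PP(A_H)$ over these hyperplanes is at most $2^{7m}\delta^K\le2^{-m}$.

\vskip8pt
\noindent{\bf Step 3:} {\it Hyperplanes with $\rho(H)>\delta$.}
Let $h=\lfloor m/2\rfloor\ge m/3$, and take independent copies $Y_1,\ldots,Y_h$ of $Y$, independent of the $\phi_i$. Let $B_H$ be the event that they are linearly independent and lie in $H$. Revealing them one at a time and using~\eqref{E:lazy} and~\eqref{E:Odlyzko}, we get
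\[ \PP(B_H)\ge\Big(\frac L2\rho(H)-\delta\Big)^h\ge2^{24h}\rho(H)^h\ge2^{8m}\rho(H)^h. \]
If $A_H$ and $B_H$ both occur, we can extend $Y_1,\ldots,Y_h$ to a basis of $H$ by vectors $\{\phi_i\}_{i\in I}$ with $|I|=m-1-h$. There is then a set $J\subset[n]\setminus I$ with $|J|=h$ and $\phi_i\in H$ for $i\in J$. Therefore
\[ \PP(A_H)\PP(B_H)\le\sum_{I,J}\PP\big(Y_1,\ldots,Y_h,\{\phi_i\}_{i\in I}\mbox{ span }H\big)\,\rho(H)^h. \]
Divide by $\PP(B_H)$ and sum over $H$, using disjointness as before. The total is at most $2^{7m}2^{-8m}=2^{-m}$.

\vskip8pt
\noindent{\bf Step 4:} {\it The implication.}
Suppose that no $A_H$ occurs, that the hypothesis on sparse vectors holds, and that some ordinary $u$ has $z(u)\ge m+K$. Let $W\ne\RR^m$ be the span of the $\phi_i$, $i\in[n]$, which are orthogonal to $u$. Every $v\in W^\perp$ has $z(v)\ge m+K$. Choose a basis of $W$ from these $\phi_i$, and extend it to a basis of $\RR^m$ by $d\ge1$ standard basis vectors. Omitting one of these $d$ vectors at a time gives $d$ hyperplanes, with linearly independent normals $v_1,\ldots,v_d\in W^\perp$.

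As no $A_H$ occurs, each of these normals has fewer than $K$ nonzero coordinates. By hypothesis it is a multiple of a root. If $d=1$, then $u$ is a multiple of $v_1$, a contradiction. If $d\ge2$, the span of $v_1$ and $v_2$ contains an ordinary vector with at most $4<K$ nonzero coordinates, and this contradicts the hypothesis.
\end{proof}

For sparse vectors it suffices to estimate the mean of $z(u)$.

\begin{lemma}\label{L:sparse}
Let $\phi_1,\ldots,\phi_n$ be independent random sign vectors, let $k\ge1$ and let $\Delta>0$. Suppose that $\EE z(u)\le m-\Delta$ for every ordinary $u$ with $|\supp u|=k$. Then the probability that $z(u)\ge m$ for some such $u$ is at most $m^k2^{k^2}e^{-2\Delta^2/n}$.
\end{lemma}

\begin{proof}
The variable $z(u)$ depends only on $S=\supp u$ and on the set of elements of $\{-1,1\}^S$ orthogonal to $u$. If this set is empty, then $z(u)=0$. Otherwise it consists of all the sign vectors in its span, so it is determined by a spanning list of $k$ elements of $\{-1,1\}^S$, with repetitions allowed. Hence at most $m^k2^{k^2}$ vectors $u$ need to be considered. Apply Hoeffding's inequality to each.
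\end{proof}

\section{Random Sign Vectors}\label{s:random}

Let $\phi_1,\phi_2,\ldots$ be independent uniformly random sign vectors, and put $\Phi_n=\{\phi_i\}_{i=1}^n$. Let $N$ be the least $n$ for which $\Phi_n$ does weak phase retrieval. Let $N^*$ be the least $n$ for which every root is orthogonal to at least $m-1$ members of $\Phi_n$. In other words, $N^*$ is the first step by which every two coordinates have agreed at least $m-1$ times and disagreed at least $m-1$ times. By Proposition~\ref{P:necessary}, $N\ge N^*$.

The distribution of $N^*$ is governed by the largest of the $|g_{jl}|$, whose limit law is known from the work of Jiang~\cite{Ji}. For signs the derivation is short, so we include it.

\begin{lemma}\label{L:Gumbel}
Fix $\omega\in\RR$ and let $\xi=\sqrt{4\log m-\log\log m+\omega}$. Then
\[ \PP\big(N^*\le2m+\xi\sqrt{2m}\big)\longrightarrow\exp\Big(-\frac{e^{-\omega/2}}{\sqrt{8\pi}}\Big). \]
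\end{lemma}

\begin{proof}
Let $n=\lfloor2m+\xi\sqrt{2m}\rfloor$. By~\eqref{E:gram}, $N^*\le n$ if and only if none of the $\binom m2$ events $E_{jl}=\{|g_{jl}|>n-2m+2\}$ occurs. Each $g_{jl}$ is a sum of $n$ independent uniform signs, and $(n-2m+2)/\sqrt n=\xi+O(\xi^2/\sqrt m)$. The normal approximation to the binomial tail holds up to $o(n^{1/6})$ standard deviations~\cite[VII.6]{Fe}, so
\[ \PP(E_{jl})=(1+o(1))\sqrt{\frac2\pi}\,\frac{e^{-\xi^2/2}}\xi=(1+o(1))\frac{e^{-\omega/2}}{\sqrt{2\pi}\,m^2}. \]
The events are pairwise independent, because products over two different pairs of coordinates of a uniform sign vector are independent. Also, $E_{jl}$ is independent of the family of all events whose indices avoid $j$ and $l$. So Theorem~\ref{T:AGG} applies with $|B_\alpha|\le2m$, and its error term is $O(1/m)$.
\end{proof}

We now show that this counting condition is almost always the only obstruction, and that excluding signals with zero coordinates does not remove it.

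\begin{theorem}\label{T:random}
With probability tending to one, the following hold:
\begin{enumerate}
\item $\Phi_{N^*}$ is faithful.
\item For each $n<N^*$, there are two vectors without zero coordinates which have the same measurements for $\Phi_n$ and whose signs differ in exactly one coordinate.
\end{enumerate}
Consequently $\PP(N=N^*)\to1$, and Lemma~\ref{L:Gumbel} holds with $N$ in place of $N^*$.
\end{theorem}

\begin{proof}
For a root $r=e_j\pm e_l$, take the first $m-1$ terms of the infinite sequence which lie in $r^\perp$, and delete their $l$th coordinates. They form the rows of a uniformly random $(m-1)\times(m-1)$ sign matrix $M_r$. By Theorem~\ref{T:KKS} and a union bound over at most $m^3$ matrices, with probability tending to one every $M_r$ is invertible and all maximal minors of its first $m-2$ rows are nonzero. Assume that this is so.

(1) Invertibility of the $M_r$ gives condition (1) of Proposition~\ref{P:sufficient} for $\Phi_{N^*}$. For condition (2), let $n_0=\lfloor5m/2\rfloor$ and $K=\lceil2C_0\rceil$, and compute $z$ with respect to $\Phi_{n_0}$. By~\eqref{E:38}, $\EE z(u)\le m-m/16$ for every ordinary $u$. Apply Lemma~\ref{L:sparse} for each $k<K$, and then Theorem~\ref{T:reduction} with $q=1/2$. With probability tending to one, $z(u)<m+K$ for every ordinary $u$. By Lemma~\ref{L:Gumbel}, we also have $2m+2K\le N^*\le n_0$ with probability tending to one. Then each ordinary vector is orthogonal to fewer than $N^*/2$ members of $\Phi_{N^*}$, as required.

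(2) If $n<N^*$, some root $r=e_j\pm e_l$ is orthogonal to at most $m-2$ members of $\Phi_n$. Let $v(l)=0$, and let the other coordinates of $v$ be the signed maximal minors of the first $m-2$ rows of $M_r$. Then $v$ is orthogonal to those members, and $\supp v=[m]\setminus\{l\}$. For small $\epsilon>0$ the pair~\eqref{E:pair} has the stated properties.
\end{proof}

\section{The Minimum Number of Sign Vectors}\label{s:min}

The surplus $\sqrt{8m\log m}$ in Section~\ref{s:random} comes from the inner products $g_{jl}$ between columns. To reduce it, we start from Paley's matrix~\cite{Pa}, whose columns are almost orthogonal, and reverse each entry with a small probability $q$. The $g_{jl}$ then have size $O(\sqrt{qm\log m})$, while Theorem~\ref{T:reduction} asks for a surplus of order $1/q$. These two costs balance when $1/q$ is of order
\[ \tau=(m\log m)^{1/3}. \]

\subsection{The Construction}
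Let $m$ be large. By Theorem~\ref{T:primes} there is a prime $p$ with $2m-(2m)^{0.525}\le p\le2m$. Let $\chi$ be the Legendre symbol modulo $p$, and define sign vectors $b_1,\ldots,b_p$ in $\RR^m$ by
\[ b_i(j)=\chi(i-j)\ \mbox{ for }i\ne j,\qquad b_j(j)=1. \]
Put $\Lambda=3C_0$ and
\[ n=2m+\lceil(2\Lambda+13)\tau\rceil. \]
For $i\le p$ let $\phi_i(j)=(-1)^{\nu_{ij}}b_i(j)$, where the $\nu_{ij}$ are Poisson variables of mean $1/\tau$. For $p<i\le n$ let $\phi_i$ be a uniformly random sign vector. All these choices are independent. An entry of $b_i$ is reversed with probability
\[ q=\frac{1-e^{-2/\tau}}2\in\Big[\frac1{2\tau},\frac1\tau\Big]. \]
Theorem~\ref{T:reduction} applies to this family, with $K=\lceil C_0/q\rceil\le\Lambda\tau$.

We need three properties of the vectors $b_i$. The first two are standard. The third uses the reduction modulo $p$ familiar from computing the $p$-rank of Paley matrices; see for instance~\cite{BvE}.

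\begin{lemma}\label{L:Paley}
The following hold:
\begin{enumerate}
\item $\big|\sum_{i=1}^pb_i(j)b_i(l)\big|\le3$ for $j\ne l$.
\item If $S\subset[m]$ and $|S|=k$, then each element of $\{-1,1\}^S$ is the restriction of $b_i$ for $2^{-k}p+O(k\sqrt p)$ values of $i$.
\item If $1\le k=|\supp u|\le(p+1)/2$, then $b_i\perp u$ for at most $(p-1)/2+k$ values of $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) We have $\sum_i\chi(i-j)\chi(i-l)=-1$, and only two terms of this sum have been changed, each by $1$.

(2) The count for $\varepsilon\in\{-1,1\}^S$ differs by at most $k$ from
\[ 2^{-k}\sum_{i=1}^p\prod_{j\in S}\big(1+\varepsilon(j)\chi(i-j)\big). \]
Expand the product and apply Theorem~\ref{T:Weil}.

(3) Let $S=\supp u$ and $d=(p-1)/2$. Let $Z$ be the set of $i\in[p]$ with $\sum_{j\in S}u(j)\chi(i-j)=0$. It suffices to show that $|Z|\le d$. These equations have integer coefficients, so they have a solution $w\in\ZZ^S$ whose coordinates are not all divisible by $p$. By Euler's criterion, the polynomial
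\[ F(X)=\sum_{j\in S}w(j)(X-j)^d\in\FF_p[X] \]
vanishes on $Z$. Its coefficient of $X^{d-a}$ is $(-1)^a\binom da\sum_jw(j)j^a$, and $p$ does not divide $\binom da$. The elements of $S$ are distinct modulo $p$, so by the Vandermonde determinant these coefficients cannot vanish for all $0\le a\le k-1$. Hence $F\ne0$ and $|Z|\le d$.
\end{proof}

\subsection{The Upper Bound}
Part (3) of the lemma still allows a sparse ordinary vector to be orthogonal to half of the $b_i$, which is too many. The key point is that the random reversals push this proportion below one half.

\begin{lemma}\label{L:drift}
Let $c=e^{-\Lambda}/(24\Lambda)$. For all large $m$, every ordinary $u$ with $k=|\supp u|\le\Lambda\tau$ satisfies
\[ \frac1p\sum_{i=1}^p\PP(\phi_i\perp u)\le\frac12-\frac{ck}\tau. \]
\end{lemma}

\begin{proof}
Let $S=\supp u$ and $\lambda=k/\tau\le\Lambda$. Consider a random walk $W_0,W_1,\ldots$ on $\{-1,1\}^S$. It starts at the restriction of $b_i$, with $i$ uniform in $[p]$, and each step reverses one coordinate, chosen uniformly and independently. Put $\alpha_t=\PP(W_t\perp u)$. In each row the total $\sum_{j\in S}\nu_{ij}$ is Poisson with mean $\lambda$, and given this total the reversals fall uniformly and independently on $S$. So the quantity to be estimated is
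\[ \alpha=\sum_{t\ge0}e^{-\lambda}\frac{\lambda^t}{t!}\,\alpha_t. \]

\vskip8pt
\noindent{\bf Case 1:} $k<c^{-2}$.
By Lemma~\ref{L:Paley}(2) and~\eqref{E:38}, $\alpha_0\le3/8+o(1)$, uniformly in $u$. As $\lambda=o(1)$, we get $\alpha\le\alpha_0+\lambda\le1/2-c\lambda$ for large $m$.

\vskip8pt
\noindent{\bf Case 2:} $k\ge c^{-2}$.
Let $D_t=\sum_{j\in S}W_t(j)\sgn u(j)$. The steps are independent of the starting point, so Lemma~\ref{L:Paley}(1) gives $|\EE\,W_t(j)W_t(l)|\le3/p$ for $j\ne l$. Hence
\[ \EE D_t^2\le k+3k^2/p\le2k. \]
Reversing coordinate $j$ subtracts the nonzero number $2W_t(j)u(j)$ from $\langle W_t,u\rangle$. The result can be zero only if $\langle W_t,u\rangle$ is nonzero and has the sign of $W_t(j)u(j)$. At most $(k+|D_t|)/2$ of the numbers $W_t(j)u(j)$ have a given sign. Therefore
\begin{equation}\label{E:recursion}
\alpha_{t+1}\le\frac{1-\alpha_t}2+\frac{\EE|D_t|}{2k}\le\frac{1-\alpha_t}2+\frac1{\sqrt k}\le\frac{1-\alpha_t}2+c.
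\end{equation}
By Lemma~\ref{L:Paley}(3), $\alpha_0\le1/2+k/p$. By~\eqref{E:recursion}, $\alpha_t\le1/2+c$ for $t\ge1$, and these terms have total weight at most $\lambda$. Moreover,~\eqref{E:recursion} shows that either $\alpha_0\le1/4$ or $\alpha_1\le3/8+c$. So one of the first two terms falls short of its bound by at least $1/8$, and
\[ \alpha\le\frac12+\frac kp+c\lambda-\frac18e^{-\lambda}\min\{1,\lambda\}. \]
Since $\lambda\le\Lambda$ and $\Lambda\ge1$, the quantity subtracted is at least $3c\lambda$. Finally $k/p=\lambda\tau/p\le c\lambda$ for large $m$, so $\alpha\le1/2-c\lambda$.
\end{proof}

We can now prove the main theorem. Recall that $s(m)$ is the least number of sign vectors doing weak phase retrieval in $\RR^m$.

\begin{theorem}\label{T:main}
The family $\{\phi_i\}_{i=1}^n$ constructed above is faithful with probability $1-O(m^{-2})$. Consequently there is an absolute constant $C$ such that for all $m\ge2$,
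\[ 2m-2\le s(m)\le2m+C(m\log m)^{1/3}. \]
\end{theorem}

\begin{proof}
We estimate $z$ first on ordinary vectors and then on roots.

\vskip8pt
\noindent{\bf Step 1:} {\it Ordinary vectors.}
Let $u$ be ordinary with $k=|\supp u|<K$. Then $ck/\tau\le c\Lambda\le1/8$. Using Lemma~\ref{L:drift} for $i\le p$ and~\eqref{E:38} for $i>p$, we get
\[ \EE z(u)\le n\Big(\frac12-\frac{ck}\tau\Big)\le m-\frac{ckm}\tau \]
for large $m$, because $0\le n-2m=O(\tau)=o(m/\tau)$. By Lemma~\ref{L:sparse} and $n\le3m$, the probability that some such $u$ has $z(u)\ge m$ is at most
\[ \sum_{k\ge1}m^k2^{k^2}\exp\Big(-\frac{2c^2k^2m}{3\tau^2}\Big). \]
This is $O(m^{-2})$, since $m/(\tau^2\log m)\to\infty$. By Theorem~\ref{T:reduction}, with probability $1-O(m^{-2})$,
\begin{equation}\label{E:ordinary}
z(u)<m+K\quad\mbox{for every ordinary }u.
\end{equation}

\vskip8pt
\noindent{\bf Step 2:} {\it Roots.}
Fix $j\ne l$. The variable $g_{jl}$ is a sum of $n$ independent signs, and
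\[ |\EE g_{jl}|=(1-2q)^2\Big|\sum_{i=1}^pb_i(j)b_i(l)\Big|\le3. \]
For $i\le p$, the $i$th term differs from $b_i(j)b_i(l)$ with probability at most $2q$, so its variance is at most $8q$. There are $n-p=O(m^{0.525})$ other terms, which is at most $m/\tau$ for large $m$. So the variance of $g_{jl}$ is at most $17m/\tau=17\tau^2/\log m$. For large $m$, Bernstein's inequality gives
\[ \PP\big(|g_{jl}-\EE g_{jl}|\ge12\tau\big)\le2\exp\Big(-\frac{144\tau^2}{34\tau^2/\log m+16\tau}\Big)\le2m^{-4}. \]
Thus with probability $1-O(m^{-2})$ all the $|g_{jl}|$ are at most $13\tau$. In that case~\eqref{E:gram} yields
\begin{equation}\label{E:roots}
z(r)\ge\frac{n-13\tau}2\ge m+\Lambda\tau\ge m+K\quad\mbox{for every root }r.
\end{equation}

\vskip8pt
\noindent{\bf Step 3:} {\it Conclusion.}
Assume~\eqref{E:ordinary} and~\eqref{E:roots}. If the $\phi_i$ in some $r^\perp$ did not span $r^\perp$, their orthogonal complement would have dimension at least two. It would contain an ordinary $u$, and $z(u)\ge z(r)\ge m+K$, which is impossible. So condition (1) of Proposition~\ref{P:sufficient} holds. Condition (2) follows from~\eqref{E:ordinary}, since $n/2\ge m+K$. Hence the family is faithful.

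This proves the upper bound for large $m$. The family of all sign vectors is faithful by Proposition~\ref{P:sufficient} and~\eqref{E:38}, so $s(m)$ is always finite, and enlarging $C$ covers the remaining $m$. The lower bound is that of~\cite{BCGJT}, and it is also contained in Proposition~\ref{P:necessary}.
\end{proof}

\section{Illustrative Examples}\label{s:examples}

The frames in $\RR^2$ and $\RR^3$ given in~\cite{BCGJT} show that $s(2)=2$ and $s(3)=4$. Our first example treats the next dimension.

\begin{example}
We claim that $s(4)=7$. Up to sign there are eight sign vectors in $\RR^4$. For each root $r$, four of them lie in $r^\perp$, and by Proposition~\ref{P:necessary} a family doing weak phase retrieval must use at least three of these four. Any two sign vectors $\phi,\psi$ lie in a common $r^\perp$, because $\phi(j)\psi(j)=\phi(l)\psi(l)$ for some $j\ne l$. So at most one of the eight can be left out.

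Conversely, the eight vectors split into two orthogonal bases according to the product of their entries. The squared measurements of $x$ sum to $4\|x\|^2$ over each basis, so any seven measurements determine the eighth. Summing over all eight vectors gives
\[ \sum_\phi\phi(j)\phi(l)\langle x,\phi\rangle^2=16\,x(j)x(l),\qquad j\ne l, \]
and these products determine the relative signs of the nonzero coordinates.

In particular, the six rows of
\[ \begin{bmatrix}
1&1&1&-1\\
-1&1&1&1\\
1&-1&1&1\\
1&1&-1&-1\\
1&-1&1&-1\\
1&-1&-1&1
\end{bmatrix}, \]
which are stated in~\cite[Section 5]{BCGJT} to do weak phase retrieval, do not do so. Indeed $(3,1,0,2)$ and $(1,-1,0,2)$ both have the measurements $2,0,4,2,0,4$.
\end{example}

The second example shows how much changes when one zero entry per vector is permitted.

\begin{example}
Suppose that $p=2m-1$ is prime, and let $\psi_i=(\chi(i-j))_{j=1}^m$ for $i\in[p]$. Each $\psi_i$ has at most one zero entry, and its other entries are $\pm1$. The proof of Lemma~\ref{L:Paley}(3) shows that a nonzero vector is orthogonal to at most $(p-1)/2=m-1$ of the $\psi_i$. If $x\ne\pm y$, then some $\psi_i$ is orthogonal to neither $x+y$ nor $x-y$. So these $2m-1$ vectors do phase retrieval.
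\end{example}

\begin{remark}
The exact value of $s(m)$ is tied to partial Hadamard matrices. Let $m\ge4$ be even, and suppose that $n\le2m-1$ sign vectors do weak phase retrieval. By Proposition~\ref{P:necessary} and~\eqref{E:gram}, $|g_{jl}|\le n-2m+2$. For distinct $j,l>1$ we also have
\[ n+g_{1j}+g_{1l}+g_{jl}=\sum_{i=1}^n\big(\phi_i(1)+\phi_i(j)\big)\big(\phi_i(1)+\phi_i(l)\big)\equiv0\pmod4. \]
This excludes $n=2m-2$. If $n=2m-1$, every $g_{jl}$ is $\pm1$. Change the signs of the columns so that $g_{1j}=-1$ for all $j>1$. The congruence then forces $g_{jl}=-1$ for all $j\ne l$, and appending a row of ones gives $m$ mutually orthogonal sign vectors of length $2m$. So for even $m\ge4$, the value $s(m)=2m-1$ can occur only if an $m\times2m$ partial Hadamard matrix exists. We do not know whether $s(m)-2m$ is bounded.
\end{remark}

\end{document}
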